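# How Often Must a Market Be Rematched When Salience Drifts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ronen, Ravi and Kraus study matching markets in which each of $n$ colleges ranks $n$ students by a salience-weighted sum of attributes. They propose choosing the stable matching that best resists changes in salience. We determine how much such a choice can achieve in the worst case.

Suppose that the salience profile moves along a line segment known in advance, and that at most $K$ blocking pairs are tolerated at any time. We prove that the worst-case number of matchings required is $\Theta(\Phi)$, where
$$\Phi=1+\min\left\{\frac{n^3}{K+1},\ \frac{n^4}{(K+1)^2}\right\}.$$
The lower bound uses two attributes, and all students have the same preference list. If every matching must be exactly stable when it is adopted, the answer is $\Theta(n^3/(K+1))$ for $K\le 10^{-6}n^2$, however the stable matchings are selected. Thus, for a small constant $\beta$ and $K=\beta n^2$, a bounded number of matchings always suffices, while every rule that selects stable matchings can be forced to use $\Omega(n)$. Finally, for fixed $k$ and a fixed number $m\ge k+2$ of attributes, covering all small shocks that are common to the colleges and affect $k$ attributes takes $\Theta(\Phi^k)$ matchings in the worst case.

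## 1 Introduction

### 1.1 Background and Motivation

A matching that is stable today may be blocked tomorrow. Ronen, Ravi and Kraus [1] study this problem when change has a simple cause: colleges revise the weights, or *saliences*, that they give to a few attributes of students. They compute the radius within which a matching stays stable, search for the stable matching of largest radius, and describe the polytope of salience profiles at which a matching is stable.

The purpose of a robust matching is to postpone rematching. We therefore ask how far rematching can be postponed by any method. We grant the planner favorable conditions. Saliences move in a straight line, the movement is known in advance, computation is free, and some blocking pairs may be tolerated.

Along a line, each college reverses each pair of students at most once, so there are $O(n^3)$ reversals. One might expect most of them to be harmless. The stability of a matching depends on only $O(n^2)$ comparisons, and all colleges look at the same attribute vectors. We show that a constant fraction of the reversals can nevertheless force a new matching. We also find the exact order of the benefit from tolerating blocking pairs. For tolerances well above $n$, obtaining this benefit requires matchings that are unstable from the start.

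**Model overview.** We use the model of [1]. Students have fixed preferences, and college $b$ gives student $a$ the score $\mathbf s(b)\cdot\mathbf u(a)$. A *schedule* divides a drift into periods and keeps one matching during each period. It is *conservative* if each matching is stable on the day it is adopted. Repeatedly choosing the most robust stable matching gives a conservative schedule.

### 1.2 Summary of Contributions

**1. A tight tradeoff between tolerance and rematching.** With at least two attributes, the worst straight drift requires $\Theta(\Phi)$ periods (Theorem 5.4). The constants are absolute, and the result covers every $K\ge0$. Exact stability can require $\Theta(n^3)$ different matchings. The dependence on $K$ changes from inverse linear to inverse quadratic at $K\approx n$.

**2. The limit of selecting among stable matchings.** For $K\le10^{-6}n^2$, conservative schedules require $\Theta(n^3/(K+1))$ periods in the worst case (Theorem 5.6). Arbitrary choices of stable matchings already achieve this bound. Hence maximizing radius, volume or any other criterion improves the worst case by at most a constant factor.

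**3. A segment on which every stable matching is fragile.** In a two-attribute market, the largest robustness radius can be $O(n^{-3})$ at every point of a segment along which each college moves a constant distance. For two attributes this order is optimal (Corollary 4.4 and Remark 4.5).

**4. Covering common shocks.** For fixed $k$ and $m\ge k+2$, and any positive radius, the shocks with support budget $k$ that are common to all colleges require $\Theta(\Phi^k)$ matchings in the worst case (Theorem 6.2). In particular, covering them can take $\Theta(n^{3k})$ of the robustness regions of [1].

| Tolerance | All schedules | Conservative schedules |
|---|---|---|
| $K=0$ | $\Theta(n^3)$ | $\Theta(n^3)$ |
| $1\le K\le n$ | $\Theta(n^3/K)$ | $\Theta(n^3/K)$ |
| $n\le K\le10^{-6}n^2$ | $\Theta(n^4/K^2)$ | $\Theta(n^3/K)$ |

*Table 1: Worst-case number of periods along a straight drift, for $m\ge2$.*

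### 1.3 Related Work

**Robust stable matchings.** The closest work is [1]. Robustness to changes in ordinal lists is studied by Mai and Vazirani [2], Chen et al. [3] and Gangam et al. [4]. Chen et al. also consider matchings that become stable after small changes to the lists. Boehmer and Boehmer [5] find experimentally that one swap usually suffices to break a stable matching. These works concern the survival of one matching, whereas we count the matchings needed for a family of profiles.

**Evolving preferences.** Bredereck et al. [6] study how to adapt a stable matching after a change. Boehmer et al. [7] observe in experiments that allowing a few blocking pairs greatly reduces the adaptation needed. Kanade et al. [8] maintain almost stable matchings under random swaps that must be discovered by queries. They charge blocking pairs to comparisons that are wrong in the lists given to deferred acceptance. We use this argument too, and it gives the bound $O(1+n^3/(K+1))$ directly. We know of no earlier improvement on that bound, and of no earlier superquadratic lower bound for a straight drift.

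**Geometric and combinatorial tools.** Counting crossings often overestimates the changes in a parametric problem. For example, $n$ lines can cross $\Theta(n^2)$ times, but their median changes only $O(n^{4/3})$ times [9]. Our construction uses colleges as gates, in the spirit of the link between stable matchings and comparator networks [10]. Its analysis uses a queueing recursion of Lindley type [11]. We also use Birkhoff's theorem [12] and cuttings of hyperplane arrangements [13, 14].

**Roadmap.** Section 2 gives the definitions, and Section 3 proves the upper bounds. Section 4 constructs the hard market. Section 5 derives the tight tradeoffs, and Section 6 treats common shocks.

## 2 Model and Notation

**Agents and preferences.** There are $n$ students $A$ and $n$ colleges $B$. Each student has a fixed, strict and complete list of colleges, and an attribute vector $\mathbf u(a)\in\mathbb R_{\ge0}^m$. Each college has a salience vector $\mathbf s(b)$ in the probability simplex $\Lambda_{m-1}$. It ranks students by decreasing $\mathbf s(b)\cdot\mathbf u(a)$, breaking ties by a fixed order. A *profile* is $S=(\mathbf s(b))_{b\in B}$.

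**Stability and tolerance.** A matching is a bijection $\mu:A\to B$. A pair $(a,b)$ *blocks* $\mu$ if each prefers the other to its partner. A matching is *$K$-stable* if at most $K$ pairs block it, and *stable* if none does. Deferred acceptance finds a stable matching for any strict lists [15].

If all students have the same list, called a *master list*, the stable matching is unique. The colleges, in the order of that list, each take their favorite available student. This follows by induction, since the first college must receive its favorite.

**Robustness radius.** As in [1], a perturbation with support budget $k$ replaces $\mathbf s(b)$ by
$$\hat{\mathbf s}(b)=\frac{\mathbf s(b)+\boldsymbol\delta}{1+\sum_i\delta_i}, \tag{1}$$
where $\boldsymbol\delta$ has at most $k$ nonzero entries and the numerator is nonnegative and nonzero. Its radius is $\|\hat{\mathbf s}(b)-\mathbf s(b)\|_p$, for $p\in\{1,2,\infty\}$. The *robustness radius* $r^*(\mu)$ is the supremum of the $r$ such that $\mu$ stays stable under every perturbation of one college with radius at most $r$. The *robustness region* of $\mu$ is the set of profiles at which it is stable.

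**Drifts and schedules.** A *straight drift* is a finite sequence of profiles $S_0,S_1,\dots$ that lie in this order on a line segment. We call the indices *days*. A *schedule with tolerance $K$* partitions the days into intervals, called *periods*, and gives each period a matching that is $K$-stable on all its days. It is *conservative* if each matching is stable on the first day of its period.

Let $R_m(n,K)$ be the minimum number of periods, maximized over all markets and straight drifts. Define $R_m^{\rm con}(n,K)$ in the same way for conservative schedules. For integers $n\ge1$ and $K\ge0$, put
$$\Phi(n,K)=1+\min\{n^3/(K+1),\ n^4/(K+1)^2\}.$$

**Comparisons.** A *comparison* consists of a college and an unordered pair of students. There are fewer than $n^3/2$ comparisons. A comparison *varies* on a family of profiles if the college does not order the pair in the same way throughout the family. Score differences are affine along a segment, so each comparison reverses at most once during a straight drift.

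## 3 Upper Bounds for a Straight Drift

We first seek one matching that serves a whole family of profiles. The idea is to let each college demote the students whose position in its list is uncertain.

**Lemma 3.1 (Demotion).** *Suppose that $W$ comparisons vary on a nonempty family $\mathcal F$ of profiles.*

*(i) A matching that is stable at some profile of $\mathcal F$ is $W$-stable throughout $\mathcal F$.*

*(ii) Some matching is $\sqrt{8nW}$-stable throughout $\mathcal F$.*

*Proof.* (i) If $(a,b)$ blocks $\mu$ somewhere in $\mathcal F$, then $b$'s comparison of $a$ with $\mu^{-1}(b)$ varies. Different pairs give different comparisons.

(ii) Let $W_b$ count the varying comparisons of $b$, and put $d_b=\sqrt{2W_b}$. Call a student *volatile for $b$* if it occurs in more than $d_b$ of them. There are at most $d_b$ such students. Fix $S\in\mathcal F$, take each college's list at $S$, and move its volatile students to the bottom. Let $\mu$ be stable for these modified lists.

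Suppose that $(a,b)$ blocks $\mu$ somewhere in $\mathcal F$, and let $a'=\mu^{-1}(b)$. Then $a'$ precedes $a$ in the modified list of $b$. If $a$ is not volatile, then neither is $a'$, and $b$ prefers $a'$ to $a$ at $S$. In that case their comparison varies, which leaves at most $d_b$ possibilities for $a$. Counting volatile students as well, $b$ belongs to at most $2d_b$ blocking pairs. By Cauchy–Schwarz, $\sum_b2d_b\le\sqrt{8nW}$. ∎

**Theorem 3.2 (Upper bounds).** *Consider any straight drift, with any number of attributes.*

*(i) Adopt an arbitrary stable matching, keep it while it is $K$-stable, and repeat. This uses at most $1+n^3/(2K+2)$ periods.*

*(ii) For $K\ge1$, some schedule with tolerance $K$ has at most $1+4n^4/K^2$ periods.*

*Consequently, $R_m(n,K)=O(\Phi(n,K))$.*

*Proof.* Charge to each period, except the last, the reversals between its first day and the first day of the next period. Each comparison is charged at most once.

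In (i), Lemma 3.1(i) shows that each such period is charged at least $K+1$ reversals. For (ii), extend each period as long as at most $K^2/(8n)$ comparisons vary on it, and use the matching of Lemma 3.1(ii). Each period except the last is then charged more than $K^2/(8n)$ reversals. In both cases the total charge is below $n^3/2$. ∎

Given the drift, the second schedule needs only the lists and one run of deferred acceptance per period.

## 4 A Two-Attribute Market That Keeps Time

We now build a market with $O(N)$ agents whose stable matching identifies which of $N^3$ days it is. To handle blocking pairs, we need this identification to remain approximately correct when some agents are deleted.

### 4.1 The construction

Fix an integer $N\ge1$ and put $M=200N^3$. The market $\mathcal C_N$ has $183N$ agents on each side, and its days are $\tau=0,\dots,N^3-1$.

**Students.** Write a salience vector as $\big(\frac{1+\sigma}2,\frac{1-\sigma}2\big)$. For an affine function $\varphi$, the attribute vector $(2M+\varphi(1),\,2M+\varphi(-1))$ receives the score $2M+\varphi(\sigma)$. We omit the common term $2M$ from scores. There are three groups $X,Y,Z$ of $61N$ students each, indexed from $1$, with
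$$\varphi_{x_i}(\sigma)=M\left(\sigma-\tfrac12\right)+\tfrac12-Ni,\qquad
\varphi_{y_j}(\sigma)=-N^2j,\qquad
\varphi_{z_q}(\sigma)=-M\left(\sigma+\tfrac12\right)+\tfrac1{q+1}.$$
All attributes are positive.

**Colleges.** Each college has an integer *offset* $\theta$ and is a *selector* or a *trimmer*. On day $\tau$,
$$\sigma=\frac12+\frac{\tau-\theta}{M}\quad\text{for a selector},\qquad
\sigma=-\frac12-\frac{\tau-\theta}{M}\quad\text{for a trimmer}.$$

The students share a master list. It starts with $15N$ *stages*, each consisting of three trimmers followed by one selector. Stages $3\ell-2,3\ell-1,3\ell$ form *block* $\ell$, for $1\le\ell\le5N$. In stage $t$ of block $\ell$, the offsets are
$$\theta=N^2(2t+N)\ \text{ for the trimmers},\qquad \theta=N^2(2t+N)-(N+1)\ell\ \text{ for the selector}.$$
The list ends with $123N$ further trimmers of offset $0$, which absorb the remaining students.

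All offsets lie in $[0,31N^3]$. Hence $|\tau-\theta|\le31N^3$ and $|\sigma|<1$, and we have defined a straight drift.

**Induced preferences.** Every college ranks each group by increasing index, and gives $y_j$ the score $-N^2j$. A selector gives $x_i$ the score $\tau-\theta+\frac12-Ni$. A trimmer gives $z_q$ the score $\tau-\theta+\frac1{q+1}$. All these scores are at least $-92N^3$.

A selector's scores for $Z$, and a trimmer's scores for $X$, are at most $-168N^3$. Thus selectors rank $Z$ last and trimmers rank $X$ last. No college has a tie on any day.

Write $\tau=N^2J+\rho$ with $0\le J<N$ and $0\le\rho<N^2$, and define the *targets*
$$g_t=2t+N-J,\qquad h_\ell=\ell+1+\left\lfloor\frac{\rho+\ell}{N}\right\rfloor. \tag{2}$$
Substituting the offsets gives two rules.

- **(T)** A trimmer of stage $t$ prefers $y_j$ to $z_q$ iff $N^2(g_t-j)>\rho+\frac1{q+1}$, that is, iff $j<g_t$.
- **(S)** The selector of stage $t$ in block $\ell$ prefers $x_i$ to $y_{g_t}$ iff $Ni\le\rho+(N+1)\ell$, that is, iff $i<h_\ell$.

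Intuitively, the trimmers leave $y_{g_t}$ as the best available member of $Y$. For the next selector, this student loses one point per day against $X$, and is replaced by a better one every $N^2$ days. The selector therefore sweeps through the same part of $X$ repeatedly, although its salience moves in one direction. The terms $(N+1)\ell$ make $N$ consecutive blocks advance on different days.

### 4.2 Recovery from deletions

The targets increase by at most two per step, while three colleges work to meet each target. This spare capacity corrects errors. The next lemma counts the steps spent on corrections.

**Lemma 4.1 (Recovery).** *Let $e_0,\dots,e_L$ and $f_1,\dots,f_L$ be nonnegative integers with*
$$e_t\le\max\{e_{t-1}-1,0\}+f_t\qquad(1\le t\le L).$$
*Then at most $\sum_tf_t$ indices $t\ge e_0$ have $e_t>0$.*

*Proof.* Assume $e_0\le L$, since otherwise there is nothing to prove. The right side is monotone in $e_{t-1}$, so we may assume equality throughout. Summing gives
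$$e_L=e_0+\sum_tf_t-|\{t<L:e_t>0\}|.$$
Hence at most $e_0+\sum_tf_t$ indices $t\le L$ have $e_t>0$. These include all $e_0$ indices $t<e_0$. ∎

Delete any $D$ students and $D$ colleges, where $D<N$. Fix a day and let the remaining colleges choose in order. No group is exhausted during the stages, since $60N+D<61N$. During the stages, therefore, selectors choose from $X\cup Y$ and trimmers choose from $Y\cup Z$.

We track two *pointers*. Let $\pi_t$ be the least index of an available member of $Y$ just after the trimmers of stage $t$, and let $\pi_0$ be its initial value. Let $\xi_\ell$ be the least index of an available member of $X$ just after block $\ell$.

**Lemma 4.2 (The pointers follow the targets).**

*(i) We have $\pi_t=g_t$ for all but at most $7D$ of the stages $t\ge N$.*

*(ii) We have $\xi_\ell=h_\ell$ for all but at most $28D$ of the blocks $\ell\ge4N$.*

*Proof.* (i) Put $e_t=|\pi_t-g_t|$. Let $d_t$ count the deleted students $y_j$ with $\pi_{t-1}<j<\pi_t$, so that $\sum_td_t\le D$. Call $t$ *regular* if $d_t=0$ and no trimmer of stage $t$ was deleted. At most $2D$ stages are irregular.

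Follow the difference between pointer and target from $t-1$ to a regular $t$. The target rises by two. The selector of stage $t-1$, if present, advances the pointer by zero or one. Together these changes lower the difference by one or two. By (T), each of the three trimmers then raises the difference by one if it is negative, and otherwise leaves it unchanged. It follows that
$$e_t\le\max\{e_{t-1}-1,0\}. \tag{3}$$

For every $t$ we have $0\le\pi_t-\pi_{t-1}\le4+d_t$, so $e_t\le e_{t-1}+2+d_t$. Lemma 4.1 thus applies with $f_t=0$ for regular stages and $f_t=3+d_t$ for the others. Here $\sum_tf_t\le7D$. Also $e_0<N$, because $\pi_0,g_0\in[1,N]$.

(ii) Now put $e_\ell=|\xi_\ell-h_\ell|$. For $\ell>N$, let $d_\ell$ count the deleted students $x_i$ with $\xi_{\ell-1}<i<\xi_\ell$. Call such a block *regular* if $d_\ell=0$, none of its selectors was deleted, and $\pi_t=g_t$ in all three of its stages. By (i), at most $9D$ of these blocks are irregular.

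The target rises by $h_\ell-h_{\ell-1}\in\{1,2\}$. In a regular block, (S) shows that each of the three selectors advances the pointer by one if it is below $h_\ell$, and otherwise leaves it unchanged. So (3) holds again.

In every block $0\le\xi_\ell-\xi_{\ell-1}\le3+d_\ell$, whence $e_\ell\le e_{\ell-1}+2+d_\ell$. Apply Lemma 4.1 starting from block $N$, with $f_\ell=3+d_\ell$ for irregular blocks and $f_\ell=0$ otherwise. Then $\sum_\ell f_\ell\le28D$. The initial error is at most $3N$, because $\xi_N\in[1,4N]$ and $h_N\in[N+2,2N+1]$. ∎

**Proposition 4.3 (A matching determines the day).** *Suppose that deleting $D$ matched pairs from a matching of $\mathcal C_N$ leaves a matching that is stable in the remaining market on both days $\tau$ and $\tau'$. Then*
$$\min\{|\tau-\tau'|,N\}\le56D.$$

*Proof.* We may assume $56D<N$ and $\tau\le\tau'$. Use primes for quantities on day $\tau'$. The pointers are determined by the remaining matching, so they are the same on both days.

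By Lemma 4.2(i), some stage has $g_t=\pi_t=g'_t$. Hence $J=J'$ and $\rho'-\rho=\tau'-\tau$.

By Lemma 4.2(ii), at most $56D$ of the blocks $4N<\ell\le5N$ have $h_\ell\ne h'_\ell$. By (2), the targets differ exactly when $(\rho+\ell,\rho'+\ell]$ contains a multiple of $N$. As $\ell$ runs through all residues modulo $N$, this happens $\min\{\rho'-\rho,N\}$ times. ∎

### 4.3 Consequence for the robustness radius

**Corollary 4.4 (A fragile segment).** *Let $N\ge2$ and $n=183N$. At every profile on the segment from $S_0$ to $S_{N^3-1}$, every stable matching $\mu$ of $\mathcal C_N$ has $r^*(\mu)\le1/M=O(n^{-3})$, for every $k\ge1$ and $p\in\{1,2,\infty\}$. Each college moves an $\ell_1$ distance of at least $1/230$ along this segment.*

*Proof.* The profile lies between those of two consecutive days. Each college's vectors on those days are within $\ell_1$ distance $1/M$ of its present vector. All these vectors have two positive coordinates, so they can be reached through (1) with $k=1$.

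Whether $(a,b)$ blocks depends only on the salience of $b$. A matching of radius greater than $1/M$ would therefore be stable on both days, contradicting Proposition 4.3 with $D=0$. Finally, each college travels $(N^3-1)/M\ge1/230$. ∎

**Remark 4.5.** The order $n^{-3}$ is optimal for two attributes and distinct attribute vectors. Suppose that each college travels an $\ell_1$ distance of at least $\lambda>0$. Each comparison has at most one indifference point, and its college is within $\lambda/n^3$ of that point on at most a $2/n^3$ fraction of the segment. There are fewer than $n^3/2$ comparisons. At some profile on the segment, every stable matching therefore has $\ell_1$ radius at least $\lambda/n^3$.

## 5 Tolerance–Rematching Tradeoffs

Proposition 4.3 handles tolerances up to a small multiple of $n$. For larger tolerances we use a smaller copy of the construction and clone its agents.

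### 5.1 Padding and cloning

Call a submarket with equally many students and colleges *closed* if, at all profiles under consideration, each of its agents prefers every potential partner inside it to every one outside it.

**Lemma 5.1 (Restriction).** *For every matching $\mu$ and every closed submarket, there is a matching $\mu'$ of the submarket such that, at each profile under consideration, every pair blocking $\mu'$ also blocks $\mu$.*

*Proof.* Keep the pairs of $\mu$ inside the submarket, and match its other agents to each other arbitrarily. None of its agents becomes worse off. ∎

We can thus *pad* a market without weakening a lower bound, also for conservative schedules. Add colleges at the end of the students' lists, and add equally many students with very small attributes.

Let $\mathcal C_{N,w}$ arise from $\mathcal C_N$ by replacing each agent with $w$ clones. The clones of a college share its salience and are consecutive in the master list. The clones of a student receive its attributes plus distinct small multiples of $(1,1)$. Since $\mathcal C_N$ has no ties, we can preserve all comparisons between different original students on all days.

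**Lemma 5.2 (Cloning).** *Let $K\le10^{-13}Nw^2$. If a matching $\mu$ of $\mathcal C_{N,w}$ is $K$-stable on days $\tau$ and $\tau'$, then $|\tau-\tau'|<N$.*

*Proof.* For original agents $a,b$, count the clones of $a$ that are matched to clones of $b$, and divide by $w$. The resulting matrix is doubly stochastic. By Birkhoff's theorem [12] it is a convex combination of permutation matrices, so it gives the marginals of a random matching $\nu$ of $\mathcal C_N$. For $d\in\{\tau,\tau'\}$, put
$$F(a,b)=\Pr[a\text{ prefers }b\text{ to }\nu(a)],\qquad
G_d(a,b)=\Pr[b\text{ prefers }a\text{ to }\nu^{-1}(b)\text{ on day }d].$$

In $\mu$, exactly $wF(a,b)$ clones of $a$ are matched to clones of colleges worse than $b$. Likewise, $wG_d(a,b)$ clones of $b$ are matched to clones of students worse than $a$. Each clone of the first kind blocks with each clone of the second kind. Therefore
$$w^2\sum_{a,b}F(a,b)G_d(a,b)\le K.$$
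Set $\eta=10^{-5}$, and call $(a,b)$ *heavy on day $d$* if both factors exceed $\eta$. Each day has at most $K/(\eta w)^2\le10^{-3}N$ heavy pairs.

Call a student $a$ *exceptional* if it prefers to $\nu(a)$ some $b$ with $F(a,b)\le\eta$. The events in this union are nested along $a$'s list, so the union has probability at most $\eta$. Define exceptional colleges in the same way, using $G_d$, separately for each of the two days. Some outcome of $\nu$ then has at most $3\eta\cdot183N$ exceptional agents. Fix it.

On either day, every pair blocking $\nu$ is heavy or contains an exceptional agent. Delete the pairs of $\nu$ that contain an exceptional agent or the student of a heavy pair. What remains is stable on both days, and the number of deleted pairs is
$$D\le(0.00549+0.002)N<N/56.$$
Proposition 4.3 gives $|\tau-\tau'|<N$. ∎

### 5.2 Arbitrary schedules

**Proposition 5.3 (Every matching is short-lived).** *There is an absolute constant $C$ with the following property. For all $n\ge183$ and $K\ge0$, some market $\mathcal C_{N,w}$ with $183Nw\le n$ has no matching that is $K$-stable on more than a fraction $C/\Phi(n,K)$ of the days.*

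*Proof.* Put $N_0=\lfloor n/183\rfloor\ge n/366$.

Suppose first that $112K<N_0$, and take $N=N_0$ and $w=1$. If a matching is $K$-stable on two days, deleting at most $2K$ matched pairs removes all blocking pairs on both. By Proposition 4.3, the days differ by at most $112K$. The fraction in question is thus at most $(112K+1)/N_0^3=O((K+1)/n^3)$.

Otherwise $K\ge n/40992$. Put $N=\lfloor10^{-19}n^2/K\rfloor$. If $N=0$, then $\Phi(n,K)=O(1)$ and the claim is trivial. If $N\ge1$, then $183N\le n$, and we take $w=\lfloor n/(183N)\rfloor\ge n/(366N)$. Now
$$10^{-13}Nw^2\ge10^{-19}n^2/N\ge K.$$
By Lemma 5.2, a matching is $K$-stable on at most $N$ of the $N^3$ days. This is a fraction $N^{-2}=O(K^2/n^4)$. ∎

**Theorem 5.4 (Tight tradeoff).** *For all $m\ge2$, $n\ge1$ and $K\ge0$,*
$$R_m(n,K)=\Theta(\Phi(n,K)),$$
*with absolute constants. The lower bound holds with two attributes and a master list, even if only distinct matchings are counted.*

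*Proof.* Theorem 3.2 gives the upper bound. The lower bound is trivial for $n<183$. Otherwise, pad the market of Proposition 5.3 to size $n$, and give any further attributes zero salience. By Lemma 5.1, covering all days takes at least $\Phi(n,K)/C$ matchings. ∎

### 5.3 Conservative schedules

The exactly stable matchings of $\mathcal C_N$ acquire blocking pairs at a constant rate for $N^2$ days.

**Lemma 5.5 (Decay of stable matchings).** *Let $1\le j\le N$ be an integer with $\tau+jN<N^3$. The stable matching of $\mathcal C_N$ on day $\tau$ has at least $jN$ blocking pairs on day $\tau+jN$.*

*Proof.* Use the targets of day $\tau$, and apply Lemma 4.2 with $D=0$. In each block $4N<\ell\le5N$, the pointer into $X$ starts at $h_{\ell-1}$ and reaches $h_\ell$ after at most two selectors. The third selector, $b_\ell$, therefore takes $y_{g_{3\ell}}$. By (S), it prefers $x_{h_\ell-1}$ to this partner.

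After $jN$ days, its scores for $X$ have risen by $jN$ and its scores for $Y$ are unchanged. It now prefers each of $x_{h_\ell},\dots,x_{h_\ell+j-1}$ to its partner. These students exist because $h_\ell\le12N$. They are matched to later colleges, so they prefer $b_\ell$. Each of the $N$ blocks thus contributes $j$ blocking pairs. ∎

**Theorem 5.6 (Selecting among stable matchings).** *For $m\ge2$ and $0\le K\le10^{-6}n^2$,*
$$R_m^{\rm con}(n,K)=\Theta\big(n^3/(K+1)\big),$$
*with absolute constants.*

*Proof.* The upper bound is Theorem 3.2(i). For the lower bound, assume $n\ge183$ and put $N=\lfloor n/183\rfloor$. If $112K<N$, apply Theorem 5.4.

Otherwise use $\mathcal C_N$, padded to size $n$. Since $K<N^2$, the integer $j=\lfloor K/N\rfloor+1$ is at most $N$, and $jN>K$. By Lemmas 5.1 and 5.5, a period of a conservative schedule contains at most $jN\le K+N\le113K$ days. At least $N^3/(113K)$ periods are needed. ∎

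For $n\le K\le10^{-6}n^2$, the schedule of Theorem 3.2(ii) therefore uses fewer periods than every conservative schedule on this market, by a factor $\Omega(K/n)$.

## 6 Covering Common Shocks

We finally consider a planner who knows that all colleges will undergo the same perturbation, but does not know which one.

**Definition 6.1 (Contingency plan).** Fix a profile $S$, a support budget $k$, a norm $p$ and a radius $r>0$. A *common shock* applies (1) to every college with the same $\boldsymbol\delta$, and moves each salience vector by at most $r$. A *plan with tolerance $K$* is a set of matchings that contains a $K$-stable matching for every common shock.

We use the cutting theorem [13], in its weighted form [14]. *For every finite multiset $\mathcal H$ of hyperplanes in $\mathbb R^k$ and every $\kappa\ge1$, the space can be covered by $O_k(\kappa^k)$ closed full-dimensional simplices, possibly unbounded, whose interiors each meet at most $|\mathcal H|/\kappa$ members of $\mathcal H$.*

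**Theorem 6.2 (Size of a contingency plan).** *Fix $k\ge1$ and $m\ge k+2$. For every $r>0$, $p\in\{1,2,\infty\}$ and $K\ge0$, the size of a smallest plan, maximized over markets and profiles, is $\Theta(\Phi(n,K)^k)$. The constants depend only on $k$ and $m$.*

*Proof.* **Upper bound.** Treat the $\binom mk$ supports separately. A comparison is decided by the sign of $(\mathbf s(b)+\boldsymbol\delta)\cdot(\mathbf u(a)-\mathbf u(a'))$, which is affine in the $k$ free coordinates of $\boldsymbol\delta$. The nonconstant functions among these define at most $n^3$ hyperplanes. Take a cutting with $\kappa=32\Phi(n,K)$, and split each simplex into its $O_k(1)$ relatively open faces.

If an affine function has nonconstant sign on such a face, it takes both strict signs there. Its hyperplane then meets the interior of the simplex. So the number $W$ of comparisons that vary on a face is at most $n^3/\kappa$.

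If $K+1\le n$, this gives $W\le K$. Otherwise $K\ge1$ and $W\le(K+1)^2/(32n)\le K^2/(8n)$. In either case, Lemma 3.1 provides one matching that is $K$-stable for all shocks in the face.

**Lower bound.** Assume $n\ge183k$, and take $\mathcal C_{N,w}$ from Proposition 5.3 for $n'=\lfloor n/k\rfloor$. Let $\sigma_b$ be the parameter of college $b$ on day $0$. Put $\chi(a)=0$ for clones of members of $Y$, and $\chi(a)=1$ for all other students.

The list of $b$ on day $\tau$ is the order given by
$$\varphi_a(\sigma_b)+\tau\chi(a). \tag{4}$$
Indeed, this is the true score except on the group that $b$ ranks last. That group stays last and keeps its internal order.

Take $k$ copies of this market. Students list the colleges of their own copy first, in the original order. Put $c_i=i/(k+1)$ for $1\le i\le k$, and $\varepsilon=1/(4k+4)$. College $b$ of copy $i$ receives the salience vector
$$\left(\tfrac{1+\sigma}2,\tfrac{1-\sigma}2,0,\dots,0\right),\qquad\text{where }\sigma=c_i+\varepsilon\sigma_b.$$
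The first two attributes of student $a$ of copy $i$ encode the affine function
$$\sigma\longmapsto\varphi_a\!\left(\frac{\sigma-c_i}{\varepsilon}\right)+H(2c_i\sigma-c_i^2),$$
with one common constant added to make all these attributes positive. Attribute $i+2$ of this student is $\Gamma\chi(a)$, and its other attributes are zero. Here $H$ and $\Gamma$ are large numbers.

For $(\tau_1,\dots,\tau_k)\in\{0,\dots,N^3-1\}^k$, consider the shock with $\delta_{i+2}=\tau_i/\Gamma$ and all other entries zero. For large $\Gamma$, all these shocks have radius at most $r$. Before normalization, the shock adds $\tau_i\chi(a)$ to the score of each student of copy $i$. By (4), copy $i$ then has its preferences of day $\tau_i$.

We have $2c_i\sigma-c_i^2=\sigma^2-(\sigma-c_i)^2$, and each college is strictly closest to the center $c_i$ of its own copy. For large $H$, every copy is therefore closed under all these shocks. Pad the market to size $n$.

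Apply Lemma 5.1 and Proposition 5.3 to each copy. One matching is $K$-stable for at most a fraction $(C/\Phi(n',K))^k$ of these shocks. Since $\Phi(n',K)\ge(2k)^{-4}\Phi(n,K)$, the bound follows. ∎

**Remark 6.3.** In $\mathcal C_N$, selectors and trimmers drift in opposite directions. For $k=1$, the shocks just constructed form a straight drift with the same preference lists. With three attributes, the lower bounds of Theorems 5.4 and 5.6 therefore hold even when all colleges shift the same weight toward the same attribute.

## 7 Summary and Conclusions

We determined, up to constant factors, the worst-case number of matchings needed along a straight salience drift, for every tolerance. Two attributes suffice to force cubically many rematchings, and no rule for selecting stable matchings avoids this. When substantially more than $n$ blocking pairs are tolerated, demoting volatile students has a better worst case than every such rule, and its guarantee is optimal. With at least $k+2$ attributes, the same tradeoff, raised to the power $k$, governs common shocks.

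Our hard markets use carefully chosen attributes and offsets, and we have not optimized the constants. The results leave open the behavior of typical markets, and the corresponding tradeoff when each rematching is charged by the number of agents who change partners.
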